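# Globally Optimal Linear Beamforming for Large MIMO Interference Channels With Line-of-Sight Direct Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a $K$-user MIMO interference channel whose direct links have rank one and whose cross links undergo independent Rayleigh fading. The numbers of antennas grow in proportion to $K$, the total interference-to-noise ratio stays bounded, and interference is treated as noise. We determine the global optimum of linear transceiver design, to leading order, in two regimes. When every node has at least $K$ antennas, the design problem reduces, for arbitrary bounded path gains, to a deterministic problem in which the two ends of each cross link share its cancellation. For a symmetric network with $N$ antennas per node and up to $4N/3$ users, we obtain an explicit formula for every concave nondecreasing utility of the SINR, including the sum-rate. The factor $4/3$ cannot be increased in this statement. Finally, for the same symmetric network at fixed SNR, we show that the weighted MMSE (WMMSE) algorithm with a continuation phase comes within $\delta$ nats per user of the global optimum in $O(\log(1/\delta))$ iterations, with probability tending to one.**

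***Index Terms*—Global optimality, interference alignment, large-system analysis, MIMO interference channel, sum-utility maximization, weighted MMSE.**

## I. Introduction

Consider a network of transmitter–receiver pairs that share one frequency band and use antenna arrays at both ends. Every node must compromise between pointing at its partner and avoiding the other links, and its best choice depends on the choices of all other nodes. The resulting sum-rate problem is NP-hard in the worst case [3]. The standard tool is the WMMSE algorithm of Christensen *et al.* [2] and Shi *et al.* [1], whose limit points were shown in [1] to be stationary. That work left open what the optimal linear strategy achieves and how close WMMSE comes to it. Its comparison with the true optimum was a brute-force search with three single-antenna users. Recent analyses bound the number of iterations needed for approximate stationarity [4], which does not bound the loss in rate.

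Large-system analysis gives exact answers when only one end of each link has an array. Tse and Hanly [5] found the efficiency of the MMSE receiver, and optimal multicell beamforming to single-antenna users was analyzed in [6]. In those problems the optimal beamformer is a resolvent applied to a channel vector, so random matrix theory applies. With arrays at both ends, the effective channels seen by each node are themselves outputs of a nonconvex optimization.

For the two-sided problem, the theory of interference alignment tells us when all interference can be removed [7], [8], but not how much signal power this costs. Schmidt *et al.* [9] gave large-system approximations of that cost for Rayleigh direct links. Negro *et al.* [10] proposed to follow the optimum from low to high SNR by deterministic annealing. To our knowledge, no earlier result identifies the optimal sum-rate when the users and both arrays grow proportionally, or proves that an algorithm attains it.

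We obtain such results for line-of-sight (rank-one) direct links, Rayleigh cross links and a bounded total interference-to-noise ratio (INR). Theorem 1 gives an outer bound at every load and shows that it is tight when no node has fewer antennas than there are users. Theorem 2 solves the symmetric network. With $\beta\le4/3$ users per antenna, SNR $\gamma$ and total INR $\rho$, the optimal rate per user tends to

$$\max_{0\le x\le 1/2}\ \log\left(1+\gamma\,\frac{(1-\beta x^2)^2}{1+\rho(1-2x)^2}\right).$$

This covers loads $\beta>1$, at which a node cannot null generic interference by itself. Theorem 3 shows that, at fixed $\gamma$, WMMSE attains this value if the cross links are phased in gradually.

The closest mathematical precedent is the work of Montanari and Subag [11] on random real equations over a single sphere. There, in part of the parameter range, a first-order algorithm meets a bound of Gordon's type [12]. We follow the same plan. Our problem is complex-valued, lives on $2K$ spheres and includes power control, and our algorithm is WMMSE. The converse must control non-real overlaps. An analogous difficulty for matrix variables is treated in [13], and we give a direct argument. The achievability proof adapts the tree expansions of [14], [15]. The continuation idea is that of [10].

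We write $|\cdot|$ for the Euclidean norm, an overline for conjugation, and $z_+=\max(z,0)$. Logarithms are natural. Sums of cross-link quantities omit $j=i$. The abbreviation w.h.p. means with probability tending to one as $K\to\infty$, and $o_P(1)$ tends to zero in probability. Positive constants $c,C$ do not depend on $K$ and may change from line to line.

## II. System Model and Problem Formulation

There are $K$ transmitters with $M$ antennas and $K$ receivers with $N$ antennas. Noise variances and power budgets equal one. The channel from transmitter $j$ to receiver $i$ is

$$\mathbf H_{ii}=\sqrt{\gamma_i}\,\mathbf a_i\mathbf b_i^H,\qquad \mathbf H_{ij}=\sqrt{\rho_{ij}/K}\;\mathbf G_{ij}\quad(j\ne i).\tag{1}$$

Here $\mathbf a_i,\mathbf b_i$ are deterministic unit vectors, the gains are deterministic, and all entries of the $\mathbf G_{ij}$ are independent $\mathcal{CN}(0,1)$. Thus $\gamma_i$ is the SNR including array gain. Throughout, $K\to\infty$ with

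$$C_0^{-1}\le K/M,\ K/N\le C_0,\qquad 0\le\rho_{ij}\le C_0\tag{2}$$

for a fixed $C_0$. As in [1], there is no time sharing or symbol extension. With precoders $\mathbf V_j$, the rate of user $i$ is

$$R_i=\log\left(1+\gamma_i|\mathbf V_i^H\mathbf b_i|^2\,\mathbf a_i^H\boldsymbol\Upsilon_i^{-1}\mathbf a_i\right),$$

where $\boldsymbol\Upsilon_i$ is the covariance of interference plus noise.

One stream per user suffices. Indeed, replacing $\mathbf V_i$ by $\mathbf V_i\mathbf V_i^H\mathbf b_i/|\mathbf V_i^H\mathbf b_i|$ (or by zero if the denominator vanishes) preserves the signal power and does not increase the transmit covariance. A strategy therefore consists of powers $p_i\in[0,1]$ and unit beamformers $\mathbf u_i,\mathbf v_i$.

Put $\cos\theta_i=|\mathbf a_i^H\mathbf u_i|$, $\cos\theta_i'=|\mathbf b_i^H\mathbf v_i|$ and $s_{ij}=\mathbf u_i^H\mathbf G_{ij}\mathbf v_j$. The SINR of user $i$ is $\gamma_i\eta_i$, where the *efficiency* is

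$$\eta_i=\frac{p_i\cos^2\theta_i\cos^2\theta_i'}{1+I_i},\qquad I_i=\frac1K\sum_j\rho_{ij}p_j|s_{ij}|^2.\tag{3}$$

Given deterministic nondecreasing utilities $F_i$, the problem is

$$\max_{p,\mathbf u,\mathbf v}\ \frac1K\sum_iF_i(\eta_i),\tag{4}$$

with full knowledge of the channels. The weighted sum-rate corresponds to $F_i(\eta)=\alpha_i\log(1+\gamma_i\eta)$.

### A. Sum-Utility Maximization and a Cancellation Sharing Problem

A *sharing* consists of powers $p_i\in[0,1]$ and, for every cross link, nonnegative numbers with $x_{ij}+y_{ij}+r_{ij}=1$. They represent the fractions of the interference amplitude cancelled by the receiver, cancelled by the transmitter, and left over. Define

$$t_i=\frac1N\sum_jx_{ij}^2,\qquad t_j'=\frac1M\sum_iy_{ij}^2,\qquad \hat I_i=\frac1K\sum_j\rho_{ij}p_jr_{ij}^2,$$

and consider the deterministic problem

$$\max_{\text{sharings}}\ \frac1K\sum_iF_i(\hat\eta_i),\qquad \hat\eta_i=\frac{p_i(1-t_i)_+(1-t_i')_+}{1+\hat I_i}.\tag{5}$$

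*Theorem 1:* Assume (1) and (2), and fix $\delta>0$.

(a) W.h.p., for every strategy there is a sharing with $K^{-1}\sum_i(\eta_i-\hat\eta_i)_+\le\delta$.

(b) Let $K\le\min(M,N)$. For every deterministic sharing, w.h.p. there is a strategy with $K^{-1}\sum_i(\hat\eta_i-\eta_i)_+\le\delta$.

Consequently, if $K\le\min(M,N)$ and the $F_i$ have a Lipschitz constant independent of $i$ and $K$, the optimal values of (4) and (5) differ by $o_P(1)$.

The proof is in Appendix A. For intuition, note that adding $-x_{ij}N^{-1}\bar s_{ij}\mathbf G_{ij}\mathbf v_j$ to $\mathbf u_i$ removes a fraction $x_{ij}$ of $s_{ij}$ and uses about $x_{ij}^2/N$ of the beam's energy. Effects add linearly while costs are quadratic, so it pays to split the work on every link between its two ends.

The difficulty is that each correction creates new interference. A correction depends on one beam at its own end and twice on a beam at the other end, so the corrections of corrections form a ternary branching process. Part (b) holds because this process can be made to die out. Part (a) says that no other form of alignment does better.

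### B. The Symmetric Network With General Utilities

Call the network *symmetric* if $M=N$, $K/N\to\beta$, $\rho_{ij}=\rho>0$ is fixed, and $\gamma_i=\gamma$. Define

$$\eta^*=\max_{0\le x\le1/2}\frac{(1-\beta x^2)_+^2}{1+\rho(1-2x)^2}.\tag{6}$$

We use the condition

$$\beta(\rho-1)(3\rho+1)\le4\rho^2.\tag{7}$$

It holds for every $\rho$ when $\beta\le4/3$, and for every $\beta$ when $\rho\le1$.

*Theorem 2:* Consider a symmetric network satisfying (7), and fix $\delta>0$. W.h.p.,

(a) every strategy has $K^{-1}\sum_i\eta_i\le\eta^*+\delta$;

(b) some strategy has $\min_i\eta_i\ge\eta^*-\delta$.

Hence, if $F_i=F$ is a fixed concave nondecreasing function that is finite on $(0,1]$, the value of (4) tends to $F(\eta^*)$ in probability. The maximum sum-rate is $K[\log(1+\gamma\eta^*)+o_P(1)]$, even if $\gamma$ depends on $K$. For each $\beta>4/3$, assertion (a) fails when $\rho$ is sufficiently large.

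The proof is in Appendix B. The utilities $R$, $\log R$ and $-1/R$ considered in [1] are all concave in the SINR. Under (7), the sum-rate, proportional fairness, harmonic mean and max-min criteria thus have the same asymptotic solution.

## III. WMMSE Algorithm for Global Sum-Rate Maximization

In this section the beamformers are not normalized, and $|\mathbf v_j|\le1$. Lines 4–6 of Table I are the WMMSE updates of [1]. Line 6 minimizes the $w$-weighted sum of mean-square errors subject to the power budgets, with multipliers $\mu_j\ge0$. Any minimizer may be used if it is not unique. The only addition is line 3, which phases in the cross links over $L$ stages of two iterations each.

**TABLE I. WMMSE With Continuation**

| Line | Operation (for all users) |
|---|---|
| 1 | $\mathbf v_i\leftarrow\mathbf b_i$ |
| 2 | **for** $k=1,2,\ldots$ |
| 3 | $\tilde{\mathbf H}_{ii}\leftarrow\mathbf H_{ii}$, and $\tilde{\mathbf H}_{ij}\leftarrow\min(1,\lceil k/2\rceil/L)^{1/2}\,\mathbf H_{ij}$ for $j\ne i$ |
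| 4 | $\mathbf u_i\leftarrow\big(\mathbf I+\sum_{j=1}^K\tilde{\mathbf H}_{ij}\mathbf v_j\mathbf v_j^H\tilde{\mathbf H}_{ij}^H\big)^{-1}\mathbf H_{ii}\mathbf v_i$ |
| 5 | $w_i\leftarrow(1-\mathbf u_i^H\mathbf H_{ii}\mathbf v_i)^{-1}$ |
| 6 | $\mathbf v_j\leftarrow\big(\mu_j\mathbf I+\sum_{i=1}^Kw_i\tilde{\mathbf H}_{ij}^H\mathbf u_i\mathbf u_i^H\tilde{\mathbf H}_{ij}\big)^{-1}\mathbf H_{jj}^H\mathbf u_jw_j$ |

*Theorem 3:* Consider a symmetric network satisfying (7), with $\gamma>0$ fixed. There are $L_0,C,c>0$, depending only on $(\beta,\gamma,\rho)$, with the following property. For every fixed $L\ge L_0$ and $k\ge0$, w.h.p. the sum-rate after $2L+k$ iterations is at least

$$K\left[\log(1+\gamma\eta^*)-Ce^{-ck}\right].$$

Consequently, every limit point of the algorithm has a sum-rate within $K\cdot o_P(1)$ of the global maximum.

The proof is in Appendix C. It shows that the iterates follow a deterministic alternating minimization in a Hilbert space, which converges linearly near its global minimum.

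## IV. Distributed Implementation and Complexity Analysis

The algorithm uses the same local channel knowledge and feedback as in [1]. Line 3 needs only a common iteration counter, since each node can rescale the interference part of its own covariance matrix.

Apart from the scalar searches for the $\mu_j$, one iteration costs $O(K^2N^2+KN^3)=O(K^4)$ operations. This is the order of the number of channel coefficients. Under the assumptions of Theorem 3, a loss of at most $\delta$ nats per user is therefore reached w.h.p. in time linear in the input size, multiplied by $O(\log(1/\delta))$.

## V. Numerical Examples

Table II evaluates (6); it does not report simulations. In parentheses is the efficiency when only the receivers adapt. That value is the Tse–Hanly solution of $\eta^{-1}=1+\rho/(1+\rho\eta/\beta)$, which is also what (5) gives with $p_i=1$ and $y_{ij}=0$.

**TABLE II. Optimal Efficiency (Receiver-Only Efficiency)**

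| Load | $\rho=10$ | $\rho=100$ | $\rho\to\infty$ |
|---|---|---|---|
| $\beta=1/2$ | 0.772 (0.542) | 0.766 (0.505) | 49/64 (1/2) |
| $\beta=1$ | 0.586 (0.270) | 0.565 (0.095) | 9/16 (0) |
| $\beta=4/3$ | 0.485 (0.200) | 0.449 (0.035) | 4/9 (0) |

When $\rho\to\infty$ after $K\to\infty$, the familiar zero-forcing factor $(1-\beta)_+$ is replaced by $(1-\beta/4)^2$. Even with one third more users than antennas, interference of any fixed strength costs less than 3.6 dB.

## VI. Concluding Remarks

For large networks with line-of-sight direct links, we have identified the best linear strategy in two regimes. In the symmetric one, WMMSE with continuation attains it asymptotically. Outside these regimes, Theorem 1(a) remains an outer bound that we have not shown to be tight. Full-rank direct links, several users per cell, an INR that grows with $K$, and WMMSE without continuation remain open.

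## Appendix A: Proof of Theorem 1

For an array $\mathbf u=(\mathbf u_i)$, let $|\mathbf u|_\infty=\max_i|\mathbf u_i|$ and $\|\mathbf u\|^2=K^{-1}\sum_i|\mathbf u_i|^2$. Let $\mathbf S(\mathbf u,\mathbf v)=(\mathbf u_i^H\mathbf G_{ij}\mathbf v_j)_{i\ne j}$, with $\|\mathbf S\|^2=K^{-2}\sum|s_{ij}|^2$. We use standard Gaussian concentration and the Poincaré inequality [16]. We also use hypercontractivity [17]: a polynomial of bounded degree in Gaussian variables has $L^p$ norm at most $C_p$ times its $L^2$ norm.

### 1) Converse

*Lemma 1:* Fix $\kappa\in(0,1]$. Consider arrays with $|\mathbf u|_\infty,|\mathbf v|_\infty\le1$, each having at most $\kappa K$ nonzero vectors. The maximum of $\|\mathbf S(\mathbf u,\mathbf v)\|$ over them is at most $C\sqrt{\kappa+1/K}$, both w.h.p. and in expectation.

*Proof:* There are at most $4^K$ pairs of supports. For each pair, we maximize the real-trilinear form $K^{-1}\operatorname{Re}\sum\bar Y_{ij}s_{ij}$, with $\sum|Y_{ij}|^2\le1$, over three unit balls of dimension at most $C\kappa K^2$. The maximum is at most twice the maximum over $1/6$-nets, which have $e^{C\kappa K^2}$ points. Each value is Gaussian with variance at most $K^{-2}$, and a union bound finishes the proof. ∎

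The next lemma shows that a strong random linear field makes overlaps nearly real.

*Lemma 2:* Let $\mu$ be a probability measure on finitely many unit vectors of $\mathbb C^N=\mathbb R^{2N}$. Let $\mathbf g$ be standard Gaussian in $\mathbb R^{2N}$, and let $s>0$. Given $\mathbf g$, draw $\mathbf u,\tilde{\mathbf u}$ independently from the law proportional to $e^{s\,\mathbf g\cdot\mathbf u}\mu(d\mathbf u)$. Then $\mathbb E|\operatorname{Im}\mathbf u^H\tilde{\mathbf u}|\le Cs^{-1/3}$, with $C$ absolute.

*Proof:* We may assume $s\ge1$. Let $f(\mathbf g)=\log\int e^{s\,\mathbf g\cdot\mathbf u}d\mu$. For real $a$, put $f_a=\log(e^f+e^a)$ and $w=e^{f-f_a}$. Let $\mathbf m$ and $\boldsymbol\Sigma$ be the real mean and second-moment matrix of the tilted law. Then $|\nabla f_a|\le s$ and

$$\mathbf A:=\nabla^2f_a=s^2(w\boldsymbol\Sigma-w^2\mathbf m\mathbf m^T)\succeq s^2w(1-w)\boldsymbol\Sigma.$$

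Let $\boldsymbol\Omega$ be the antisymmetric matrix of multiplication by $\sqrt{-1}$. The field $\boldsymbol\Omega\nabla f_a$ has zero divergence, so Gaussian integration by parts gives

$$0\le\mathbb E(\mathbf g\cdot\boldsymbol\Omega\nabla f_a)^2=\mathbb E|\nabla f_a|^2-\mathbb E\operatorname{Tr}(\boldsymbol\Omega^T\mathbf A\boldsymbol\Omega\mathbf A).$$

The conditional mean of $(\operatorname{Im}\mathbf u^H\tilde{\mathbf u})^2$ is $X=\operatorname{Tr}(\boldsymbol\Omega^T\boldsymbol\Sigma\boldsymbol\Omega\boldsymbol\Sigma)\le1$. Hence $\mathbb E[w^2(1-w)^2X]\le s^{-2}$.

Integrate this over $|a-\mathbb Ef|\le D+1$. On the event $|f-\mathbb Ef|\le D$, the integral of $w^2(1-w)^2$ is at least an absolute constant. Since $\operatorname{Var}f\le s^2$, we get $\mathbb EX\le C(D+1)s^{-2}+s^2D^{-2}$. Take $D=s^{4/3}$ and apply Cauchy–Schwarz. ∎

For $w_i,p_j,\lambda_i,\lambda_j'\in[0,1]$, put $c_{ij}=w_i\rho_{ij}p_j$, $A_i=K\lambda_i/N$, $B_j=K\lambda_j'/M$, and

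$$z_{ij}=\min_{x+y+r=1}\left(c_{ij}r^2+A_ix^2+B_jy^2\right)=\left(c_{ij}^{-1}+A_i^{-1}+B_j^{-1}\right)^{-1}.$$

The minimum is attained at nonnegative $x,y,r$.

*Lemma 3:* Fix $\delta>0$. W.h.p., for all such parameters and all unit beamformers,

$$\sum_{i,j}c_{ij}|s_{ij}|^2+\Pi\ \ge\ \sum_{i,j}z_{ij}-\delta K^2,\tag{8}$$

where $\Pi=N\sum_iA_i\sin^2\theta_i+M\sum_jB_j\sin^2\theta_j'$.

*Proof:* Replace $\rho_{ij}$ by $\rho_{ij}+\kappa$, and round the $4K$ parameters up to positive multiples of a small constant $\kappa$. The right side of (8) does not decrease. By Lemma 1, the left side increases by $O(\kappa K^2)$. There remain $e^{O(K)}$ parameter choices, with all coefficients bounded away from zero.

Fix one choice and let $\Phi$ be the minimum of the left side. The function $\sqrt\Phi$ is $O(1)$-Lipschitz in the Gaussian entries. Its variance is thus bounded, and deviations of order $K$ have probability at most $e^{-cK^2}$. It suffices to prove that $\mathbb E\Phi\ge\sum z_{ij}-o(K^2)$, uniformly in the choice.

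Put $d_i^2=\sum_jz_{ij}^2+K^{2/3}$ and $d_j'^2=\sum_iz_{ij}^2+K^{2/3}$. Let $\mathcal Y$ be the convex set of complex matrices with row norms at most $d_i$ and column norms at most $d_j'$. Define

$$\Psi(\mathbf S)=\max_{\mathbf Y\in\mathcal Y}\sum_{i,j}\left(2\operatorname{Re}\bar Y_{ij}s_{ij}-\frac{|Y_{ij}|^2}{c_{ij}}\right).$$

Then $0\le\Psi(\mathbf S)\le\sum c_{ij}|s_{ij}|^2$. The gradient of $\Psi$ is Lipschitz and equals twice the maximizer $\mathbf Y$.

Restrict each beamformer to a $\kappa'$-net of its sphere. By Lemma 1, this changes $\mathbb E\min(\Psi+\Pi)$ by $O(\kappa'K^2)$. Let $\mathbf Z,\mathbf g_i,\mathbf g_j'$ have new independent $\mathcal{CN}(0,1)$ entries. For $\tau\in[0,1]$ and a constant $\omega>0$, set

$$\mathcal H_\tau=\Psi\big(\sqrt\tau\,\mathbf S+\sqrt{1-\tau}\,\mathbf Z\big)+\Pi+2\sqrt{1-\tau}\operatorname{Re}\Big(\sum_id_i\mathbf g_i^H\mathbf u_i+\sum_jd_j'\mathbf g_j'^H\mathbf v_j\Big),$$

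$$\varphi(\tau)=-\omega^{-1}\,\mathbb E\log\sum_{\mathbf u,\mathbf v}e^{-\omega\mathcal H_\tau}.$$

Draw two independent configurations from the law proportional to $e^{-\omega\mathcal H_\tau}$. Let $\mathbf Y,\tilde{\mathbf Y}$ be their maximizers in $\Psi$, and put $q_i=\mathbf u_i^H\tilde{\mathbf u}_i$ and $q_j'=\tilde{\mathbf v}_j^H\mathbf v_j$. For a fixed configuration, $\mathbf S$ has the same law as $\mathbf Z$. The Hessian of $\Psi$ therefore cancels in Gaussian integration by parts, which gives

$$\frac{\varphi'(\tau)}{\omega}=\mathbb E\operatorname{Re}\Big[\sum_id_i^2(1-q_i)+\sum_jd_j'^2(1-q_j')-\sum_{i,j}\bar Y_{ij}\tilde Y_{ij}(1-q_iq_j')\Big].$$

Use $|1-qq'|\le|1-q|+|1-q'|$, the definition of $\mathcal Y$, and $|1-q|\le\operatorname{Re}(1-q)+|\operatorname{Im}q|$. We obtain

$$\varphi'(\tau)\ge-\omega\,\mathbb E\Big[\sum_id_i^2|\operatorname{Im}q_i|+\sum_jd_j'^2|\operatorname{Im}q_j'|\Big].$$

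Apply Lemma 2 to the marginal of $\mathbf u_i$, conditionally on all Gaussian variables except $\mathbf g_i$. Here $s\ge\omega\sqrt{1-\tau}\,K^{1/3}$. Do the same for $\mathbf v_j$. Since $d_i^2,d_j'^2=O(K)$, integration over $\tau$ gives $\varphi(1)\ge\varphi(0)-o(K^2)$. Counting the net points, we conclude that

$$\mathbb E\min\mathcal H_1\ge\mathbb E\min\mathcal H_0-C\omega^{-1}K^2\log(1/\kappa')-o(K^2).$$

At $\tau=0$ the nodes decouple. The matrix $(z_{ij}Z_{ij})$ belongs to $\mathcal Y$ w.h.p., by Bernstein's inequality. Thus

$$\mathbb E\Psi(\mathbf Z)\ge\sum(2z_{ij}-z_{ij}^2/c_{ij})-o(K^2).$$

Also,

$$2d_i\operatorname{Re}\mathbf g_i^H\mathbf u_i+NA_i\sin^2\theta_i\ge-2d_i|\mathbf g_i^H\mathbf a_i|-\frac{d_i^2|\mathbf g_i|^2}{NA_i},$$

and the right side has mean $-d_i^2/A_i-O(\sqrt K)$. The transmitters are treated alike. Summing,

$$\mathbb E\min\mathcal H_0\ge\sum_{i,j}\left[2z_{ij}-z_{ij}^2(c_{ij}^{-1}+A_i^{-1}+B_j^{-1})\right]-o(K^2)=\sum_{i,j}z_{ij}-o(K^2).$$

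Let $K\to\infty$, then $\omega\to\infty$, then $\kappa'\to0$. ∎

*Proof of Theorem 1(a):* Fix a strategy and keep its powers. Consider

$$\sum_i\left[w_i(\hat I_i-I_i)+\lambda_i(t_i-\sin^2\theta_i)+\lambda_i'(t_i'-\sin^2\theta_i')\right].$$

This is convex in the shares and linear in $(w,\lambda,\lambda')\in[0,1]^{3K}$. By (8), its minimum over the shares is at most $\delta K$ for all multipliers. The minimax theorem gives one sharing for which the positive parts of all $3K$ differences sum to at most $\delta K$. Finally, $\hat\eta_i$ is nonincreasing and 1-Lipschitz in each of $t_i,t_i',\hat I_i$. ∎

### 2) Tree polynomials

By unitary invariance, assume that $\mathbf a_i$ and $\mathbf b_j$ are normalized all-ones vectors. Define finite *shapes* recursively:

- A receiver shape $\sigma$ is $\emptyset$ or $(\ell;\tau)$.
- A transmitter shape $\tau$ is $\emptyset$ or $(\ell;\sigma)$.
- A link shape $\ell$ is a pair $(\sigma,\tau)$.

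Given bounded deterministic real numbers $c_i,c_j',\xi_{ij},\zeta_{ij}$, put $\mathbf e_\emptyset(i)=c_i\mathbf a_i$, $\mathbf f_\emptyset(j)=c_j'\mathbf b_j$, and

$$\begin{aligned}
g_{(\sigma,\tau)}(i,j)&=\big\{\mathbf e_\sigma(i)^H\mathbf G_{ij}\mathbf f_\tau(j)\big\},\\
\mathbf e_{(\ell;\tau)}(i)&=\Big\{N^{-1}\sum_j\xi_{ij}\,\overline{g_\ell(i,j)}\,\mathbf G_{ij}\mathbf f_\tau(j)\Big\},\\
\mathbf f_{(\ell;\sigma)}(j)&=\Big\{M^{-1}\sum_i\zeta_{ij}\,g_\ell(i,j)\,\mathbf G_{ij}^H\mathbf e_\sigma(i)\Big\}.
\end{aligned}$$

The braces have the following meaning. View the entry $[\mathbf G_{ij}]_{nm}$ as a triangle on three *sites*: antenna $n$ of receiver $i$, antenna $m$ of transmitter $j$, and link $(i,j)$. Each scalar coordinate above is indexed by a site, called its root. Each of its monomials is a tree of triangles: a top triangle contains the root, and monomials of the two factors are attached at its other two sites. The braces retain only the monomials in which all sites of this tree are distinct.

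Define $\nu_\emptyset(i)=c_i^2$, $\nu'_\emptyset(j)=c_j'^2$, $\nu_{(\sigma,\tau)}(i,j)=\nu_\sigma(i)\nu'_\tau(j)$, and

$$\nu_{(\ell;\tau)}(i)=\frac1N\sum_j\xi_{ij}^2\nu_\ell(i,j)\nu'_\tau(j),\qquad \nu'_{(\ell;\sigma)}(j)=\frac1M\sum_i\zeta_{ij}^2\nu_\ell(i,j)\nu_\sigma(i).$$

Write $X\simeq X'$ if $\mathbb E|X-X'|^2=O(1/K)$ uniformly in the user indices, which we often suppress. By hypercontractivity, any fixed number of the relations below hold w.h.p. with error $o(1)$, simultaneously for all $i,j$.

*Lemma 4:* For fixed shapes and bounded deterministic $d_{ij}$,

$$\begin{gathered}\mathbf e_\sigma^H\mathbf e_{\sigma'}\simeq1_{\sigma=\sigma'}\nu_\sigma,\qquad \mathbf f_\tau^H\mathbf f_{\tau'}\simeq1_{\tau=\tau'}\nu'_\tau,\\ \frac1K\sum_jd_{ij}\bar g_\ell g_{\ell'}\simeq\frac{1_{\ell=\ell'}}K\sum_jd_{ij}\nu_\ell,\end{gathered}\tag{9}$$

$$\mathbf e_\sigma^H\mathbf G_{ij}\mathbf f_\tau\simeq g_{(\sigma,\tau)}+\sum_\ell\left[\xi_{ij}\nu'_\tau1_{\sigma=(\ell;\tau)}+\zeta_{ij}\nu_\sigma1_{\tau=(\ell;\sigma)}\right]g_\ell.\tag{10}$$

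In the *homogeneous case* $M=N$, $c_i=c_j'=1$, $\xi_{ij}=\zeta_{ij}=\varepsilon=\sqrt{N/K}$, every $\nu$ and $\nu'$ is $1+O(1/K)$. With

$$T_{\ell\sigma\tau}=1_{\ell=(\sigma,\tau)}+\varepsilon1_{\sigma=(\ell;\tau)}+\varepsilon1_{\tau=(\ell;\sigma)},$$

we then have $\mathbf e_\sigma^H\mathbf G_{ij}\mathbf f_\tau\simeq\sum_\ell T_{\ell\sigma\tau}g_\ell$ and

$$\frac1K\sum_j\bar g_\ell\mathbf G_{ij}\mathbf f_\tau\simeq\sum_\sigma T_{\ell\sigma\tau}\mathbf e_\sigma,\qquad \frac1K\sum_ig_\ell\mathbf G_{ij}^H\mathbf e_\sigma\simeq\sum_\tau T_{\ell\sigma\tau}\mathbf f_\tau.\tag{11}$$

*Proof:* Multiply receiver and transmitter coordinates by $\sqrt N$ and $\sqrt M$, respectively. A monomial with $m$ triangles then has coefficient $O(K^{-m})$.

*Counting.* Expand the expectation of a product of such tree sums and their conjugates, with fixed roots. A term vanishes unless each entry occurs as often as its conjugate. List its distinct triangles so that each contains an old site, meaning a root or a site of an earlier triangle. There are $O(K^2)$ triangles through one given site and $O(K)$ through two.

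The expectation is therefore $O(1)$. Up to $O(1/K)$, only *forest terms* contribute. In these, every triangle occurs exactly twice and has exactly one old site. Their triangles form a forest with one root in each component.

*Inner products.* Suppose that two monomials without repeated sites are the only ones covering a branch of a forest term. Then they consist of the same triangles. The three sites of a triangle have different types, so the two shapes also agree. The sum of the squared coefficients is the corresponding $\nu$ or $\nu'$, up to the $O(1/K)$ contribution of labelings with a repeated site. This gives the means in (9). The same count shows that products at distinct roots have covariance $O(1/K)$. Averaging over the roots proves (9).

*Products.* A coordinate of the left side of (10) or (11) has the form $X=\sum_\Delta k_\Delta G_\Delta Z_1Z_2$, with conjugations understood. Here $\Delta$ runs over the triangles through the root, and $Z_1,Z_2$ are rooted at the other two sites of $\Delta$. A monomial of $Z_1$ or $Z_2$ can contain $\Delta$ only as its top triangle. Let $X_1$ and $X_2$ collect the terms in which this happens for $Z_1$ and $Z_2$, respectively. Every term of $X-\{X\}-X_1-X_2$ contains $\Delta$ three times or contains a cycle. It cannot be part of a forest term, so $X\simeq\{X\}+X_1+X_2$.

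In $X_1$, the two occurrences of $G_\Delta$ are conjugate to each other. The rest of $Z_1$ consists of a factor $Z'$ at the root of $X$ and a factor $Z''$ at the root of $Z_2$. Dropping the disjointness restriction between $Z'$, $Z''$ and $\Delta$ again adds only triple occurrences or cycles. Hence

$$X_1\simeq Z'W,\qquad W=\sum_\Delta k_\Delta k_\Delta'|G_\Delta|^2Z''Z_2,$$

where $k'_\Delta$ is the coefficient of the top triangle of $Z_1$.

In a forest term of $\mathbb EW$ or $\mathbb E|W|^2$, each triangle $\Delta$ is already used twice. So $Z''$ and $Z_2$ alone cover the branch behind it, and they must coincide. It follows that $W\simeq\sum_\Delta k_\Delta k'_\Delta\nu$ if their shapes agree, where $\nu$ is the weight of that shape at that site, and $W\simeq0$ otherwise. Hypercontractivity permits multiplication of this relation by $Z'$. The same argument applies to $X_2$.

For (10), the two resulting constants are $\xi_{ij}\nu'_\tau$ and $\zeta_{ij}\nu_\sigma$. For the first relation in (11), $\{X\}$ gives $\varepsilon\mathbf e_{(\ell;\tau)}$. The factor $\bar g_\ell$ contributes $\mathbf e_\sigma$ when $\ell=(\sigma,\tau)$, and the factor $\mathbf f_\tau$ contributes $\varepsilon\mathbf e_\sigma$ when $\tau=(\ell;\sigma)$. The second relation is symmetric. ∎

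### 3) Achievability

*Lemma 5:* Fix $q<1$, $C_1$ and $\delta>0$. Suppose that a deterministic sharing admits $\chi_i,\chi_j'\in[1,C_1]$ such that, for all $i,j$,

$$\frac1N\sum_jx_{ij}^2(\chi_i+2\chi_j')\le q\chi_i,\qquad \frac1M\sum_iy_{ij}^2(\chi_j'+2\chi_i)\le q\chi_j'.\tag{12}$$

Then w.h.p. some strategy has $\eta_i\ge\hat\eta_i-\delta$ for all $i$.

*Proof:* By (12), $t_i,t_j'\le q$. Take $c_i=\sqrt{1-t_i}$, $c_j'=\sqrt{1-t_j'}$, $\xi=-x$ and $\zeta=-y$. Give $\emptyset$ depth zero. Give any other receiver or transmitter shape one more than the largest depth of its three constituent node shapes.

Let $\mathbf u_i=\sum\mathbf e_\sigma(i)$ and $\mathbf v_j=\sum\mathbf f_\tau(j)$, summed over shapes of depth at most $d$. By (9), $\mathbf a_i^H\mathbf u_i\simeq c_i$ and $|\mathbf u_i|^2\simeq Q_{i,d}$, where $Q_{i,0}=1-t_i$ and

$$Q_{i,d+1}=1-t_i+\frac1N\sum_jx_{ij}^2\,Q_{i,d}\,(Q'_{j,d})^2.$$

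The transmitter quantities $Q'_{j,d}$ satisfy the symmetric recursion. All these numbers lie in $[0,1]$, and $1-QQ'^2\le(1-Q)+2(1-Q')$. Induction with (12) gives $1-Q_{i,d}\le q^d\chi_i$ and $1-Q'_{j,d}\le q^d\chi_j'$.

Let $\Gamma_d$ be the sum of $g_{(\sigma,\tau)}(i,j)$ over $\sigma,\tau$ of depth at most $d$. By (10),

$$s_{ij}\simeq(\Gamma_d-\Gamma_{d-1})+\left(1-x_{ij}Q'_{j,d-1}-y_{ij}Q_{i,d-1}\right)\Gamma_{d-1}.$$

The $\nu$-weights in $\Gamma_d$ sum to $Q_{i,d}Q'_{j,d}=1-O(q^d)$. Thus (9) gives $I_i=\hat I_i+O(q^d)+o(1)$ for all $i$, w.h.p. Choose a large fixed $d$ and normalize the beamformers. ∎

*Proof of Theorem 1(b):* Let the given sharing have loads $t_i^0,t_i'^0$, which are at most one. Fix a small $\kappa>0$. Keep $p$ and $r$, and split each $1-r_{ij}$ anew so as to minimize

$$\max_{\lambda,\lambda'\in[\kappa,1]^K}\sum_i\left[\lambda_i(t_i-t_i^0)+\lambda_i'(t_i'-t_i'^0)\right].$$

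The minimum is at most zero, so the increases in the loads sum to at most $2\kappa K$.

At a saddle point, the split minimizes $\lambda_ix_{ij}^2/N+\lambda_j'y_{ij}^2/M$ on each link. Therefore $x_{ij}\chi_j'=y_{ij}\chi_i$, where $\chi_i=N/(K\lambda_i)$ and $\chi_j'=M/(K\lambda_j')$ lie in $[1,C_0/\kappa]$. This gives

$$x_{ij}^2(\chi_i+2\chi_j')=\chi_i(x_{ij}^2+2x_{ij}y_{ij})\le\chi_i,$$

and the symmetric bound for $y_{ij}$. Now multiply all $x_{ij},y_{ij}$ by $1-\kappa$, which raises each $\hat I_i$ by $O(\kappa)$. Since $K\le\min(M,N)$, (12) holds with $q=(1-\kappa)^2$. The mean loss in $\hat\eta_i$ is $O(\kappa)$, and Lemma 5 completes the proof. ∎

## Appendix B: Proof of Theorem 2

### 1) The scalar problem

For $0\le x<\beta^{-1/2}$, put $r=(1-2x)_+$ and $h(x)=(1-\beta x^2)^2/(1+\rho r^2)$. Then

$$(\log h)'=\frac{4\,[k(x)-\beta x]}{(1-\beta x^2)(1+\rho r^2)},\qquad k(x)=\rho r(1-\beta x+\beta x^2).$$

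The function $k$ starts at $\rho$, decreases while it is positive, and is nonpositive afterwards. Moreover, $k(x)<\beta x$ at $x=\min(1/2,\beta^{-1/2})$. Hence $k(x)=\beta x$ has a unique root $x_*$, which lies below this point, and $h(x_*)=\eta^*$. Also, $k(x)-\beta x$ has the sign of $x_*-x$ and magnitude at least $\beta|x-x_*|$. Therefore

$$\log\eta^*-\log h(x)\ge\frac{2\beta(x-x_*)^2}{1+\rho},\qquad \beta x_*\le\rho.\tag{13}$$

These bounds also hold for $\rho=0$, with $x_*=0$.

Let $r_*=1-2x_*$. We claim that (7) implies

$$\rho r_*\le1,\qquad 3\beta x_*^2<1.\tag{14}$$

The first inequality is clear for $\rho\le1$. For $\rho>1$, put $x_0=(\rho-1)/(2\rho)$. Condition (7) says that $k(x_0)-\beta x_0=1-\beta x_0(2-x_0)\ge0$. So $x_*\ge x_0$, which is the first inequality. It gives $\beta x_*=k(x_*)\le1-\beta x_*+\beta x_*^2$. Hence $\beta x_*^2\le x_*/(2-x_*)<1/3$.

Assertion (b) now follows from Lemma 5 with $p_i=1$, $x_{ij}=y_{ij}=x_*$ and $\chi_i=\chi_j'=1$.

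### 2) No asymmetric sharing is better

By Theorem 1(a), it suffices to bound the mean of $\hat\eta_i$ for an arbitrary sharing. Write $\operatorname{av}$ for an average over indices. Include diagonal pairs with $r_{ii}=1$, which causes only $O(1/K)$ changes. Put

$$x_i^2=\operatorname{av}_jx_{ij}^2,\qquad y_j^2=\operatorname{av}_iy_{ij}^2,\qquad r_i^2=\operatorname{av}_jp_jr_{ij}^2,$$

and let $z_i=(2-x_i-y_i-r_i)_+$.

We first show that $W^2:=\operatorname{av}p_iz_i^2\le1$. Let $m=\operatorname{av}p_iz_i$. Cauchy–Schwarz and $p_i\le1$ give

$$\begin{aligned}m^2&=\operatorname{av}_{i,j}\,p_iz_i\,p_jz_j\,(x_{ij}+y_{ij}+r_{ij})\\&\le W\operatorname{av}_i\,p_iz_i(x_i+y_i+r_i)=W(2m-W^2).\end{aligned}$$

Thus $W^3\le2mW-m^2\le W^2$, as claimed.

Next, stationarity of $h$ and (14) allow us to define

$$\lambda=\frac{\beta x_*}{1-\beta x_*^2}=\frac{\rho r_*}{1+\rho r_*^2}\in(0,1).$$

Fix $i$, and put $\bar x=(x_i+y_i)/2$, $d=z_i-1$ and $d'=r_i-r_*$. The tangent line at $x_*$ and the inequality $2\bar x\ge2-r_i-z_i$ give

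$$1-\beta\bar x^2\le(1-\beta x_*^2)(1+\lambda d+\lambda d').\tag{15}$$

We also have the identities

$$1-\lambda+\lambda z_i^2=(1+\lambda d)^2+\lambda(1-\lambda)d^2,$$

$$\frac{1+\rho r_i^2}{1+\rho r_*^2}=(1+\lambda d')^2+\frac{\lambda^2}{\rho r_*^2}d'^2.$$

The condition $\rho r_*\le1$ is equivalent to $1-\lambda\ge\lambda\rho r_*^2$. By Cauchy–Schwarz, the square root of the product of these two expressions is therefore at least

$$(1+\lambda d)(1+\lambda d')+\lambda^2|dd'|\ge1+\lambda d+\lambda d'.$$

Combine this with (15) and with $(1-\beta x_i^2)_+(1-\beta y_i^2)_+\le(1-\beta\bar x^2)_+^2$. We obtain

$$\hat\eta_i\le\eta^*p_i(1-\lambda+\lambda z_i^2)+o(1).$$

Averaging and using $W\le1$ proves (a).

The statements on utilities follow from (a), (b) and Jensen's inequality. For the sum-rate, the derivative of $\log(1+\gamma\eta)$ in $\eta$ is at most $1/\eta$, uniformly in $\gamma$.

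### 3) Sharpness

Let $\beta>4/3$. Switch on only $\lfloor4N/3\rfloor$ users. By (b) and the choice $x=1/2$ in (6), each of them can have efficiency at least $4/9-o_P(1)$. The mean over all $K$ users is then at least $16/(27\beta)-o_P(1)$. On the other hand, as $\rho\to\infty$, $\eta^*$ tends to $(1-\beta/4)_+^2$, which is less than $16/(27\beta)$. ∎

## Appendix C: Proof of Theorem 3

Let $\varrho\in[0,\rho]$ denote the INR in use at a given stage. Condition (7) persists when $\rho$ decreases. Starred quantities below refer to $\varrho$. Since $x_*$ is continuous in $\varrho$, the inequalities $3\beta x_*^2<1$ and $r_*>0$ hold with uniform margins. All constants below are uniform in $\varrho$.

### 1) The limiting problem

Let $\mathcal U,\mathcal V,\mathcal L$ be the complex $\ell^2$ spaces indexed by receiver, transmitter and link shapes. Use $T$ from Lemma 4 with $\varepsilon=\beta^{-1/2}$, and define

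$$S(u,v)_\ell=\sum_{\sigma,\tau}T_{\ell\sigma\tau}\bar u_\sigma v_\tau.$$

Then $|S(u,v)|\le(1+2\varepsilon)|u||v|$. The limiting mean-square error is

$$E(u,v)=|1-\sqrt\gamma\,\bar u_\emptyset v_\emptyset|^2+|u|^2+\varrho|S(u,v)|^2,\qquad |v|\le1.$$

It is invariant under a common phase rotation of $u$ and $v$. Gradients are taken with respect to the real inner product.

*Lemma 6:* The minimum of $E$ is $E^*=1/(1+\gamma\eta^*)$. It is attained at a point with $|v^*|=1$ and $|u^*|\ge c$. If $E(u,v)-E^*\le c$, then after a common phase rotation,

$$|u-u^*|^2+|v-v^*|^2\le C\,(E(u,v)-E^*).\tag{16}$$

*Proof:* Write $u=(u_\emptyset,U)$ and $v=(v_\emptyset,V)$, with $U\in\mathcal L\otimes\mathcal V$ and $V\in\mathcal L\otimes\mathcal U$. First take $|u|=|v|=1$. Define the unit vectors $P=u\otimes\bar v\otimes v$ and $P'=\bar u\otimes v\otimes u$. With $s_*=\sqrt\beta\,x_*$, let

$$\mathcal F(u,v)=\Big(\big(\sqrt{1-s_*^2},\,-s_*P\big),\ \big(\sqrt{1-s_*^2},\,-s_*P'\big)\Big).$$

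For $|a|,|b|\le1$ we have $1-|b|^2\operatorname{Re}a\le\operatorname{Re}(1-a)+2\operatorname{Re}(1-b)$. Applied to inner products, this shows that $\mathcal F$ multiplies squared distances on the product of the unit spheres by at most $3s_*^2<1$. So $\mathcal F$ has a unique fixed point. There $S=r_*\,\bar u\otimes v$, and the efficiency

$$\eta(u,v)=|u_\emptyset v_\emptyset|^2/(1+\varrho|S|^2)$$

equals $\eta^*$.

Now let $u,v$ be any unit vectors with $u_\emptyset,v_\emptyset>0$. Put $s=|U|$, $s'=|V|$ and $x=\varepsilon(s+s')/2$. Put $D=|U+sP|^2/s$ and $D'=|V+s'P'|^2/s'$, with $0/0=0$. Then

$$|S|\ge\operatorname{Re}\langle\bar u\otimes v,S\rangle=1+\varepsilon\operatorname{Re}\left(\langle P,U\rangle+\langle P',V\rangle\right)=1-2x+\tfrac\varepsilon2(D+D').$$

Let $\Delta=\log\eta^*-\log\eta(u,v)$. Strong concavity of $\log(1-s^2)$ and (13) give

$$\Delta\ge\frac{(s-s')^2}2+\frac{2\beta(x-x_*)^2}{1+\varrho}+\log\frac{1+\varrho|S|^2}{1+\varrho(1-2x)_+^2}.$$

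All three terms are nonnegative, so $\eta\le\eta^*$. If $\Delta$ is small, then $1-2x$ is bounded away from zero, and

$$(s-s_*)^2+(s'-s_*)^2+\varrho(D+D')\le C\Delta.$$

If $s\le2s_*$, then $|U+sP|^2=sD\le C\varrho D$ by (13). Otherwise, $|U+sP|^2\le4s^2\le16(s-s_*)^2$. The same holds for $V$. Hence $|(u,v)-\mathcal F(u,v)|^2\le C\Delta$. By contraction, the squared distance to the fixed point is also at most $C\Delta$.

Finally, after a common rotation, a point with $E<1$ has the form $(ku,\sqrt p\,v)$. Here $u,v$ are as above, $k\in\mathbb C$ and $0<p\le1$. Completing the square gives

$$E=\frac1{1+\mathrm{SINR}}+J\,\Big|k-\frac{\sqrt{\gamma p}\,u_\emptyset v_\emptyset}{J}\Big|^2,$$

where $J=1+\varrho p|S|^2+\gamma p\,u_\emptyset^2v_\emptyset^2$ and

$$\mathrm{SINR}=\gamma\,\eta(u,v)\Big(1-\frac{1-p}{1+\varrho p|S|^2}\Big).$$

So $E\ge E^*$, with equality at the fixed point when $p=1$ and the square vanishes. Near equality, $E-E^*$ bounds $\Delta$, $1-p$ and the square, up to constant factors. This proves (16). ∎

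*Lemma 7:* There are $\delta_1,c>0$ with the following property. Let $v$ minimize $E(u,\cdot)$ over the unit ball, and let $g=E(u,v)-E^*\le\delta_1$. Then $|v|=1$, $\nabla_vE=-2\mu v$ with $\mu\ge c$, and

$$\min_{u'}E(u',v)-E^*\le(1-c)g.$$

*Proof:* At the optimum, $\nabla_uE=0$ and $\nabla_vE=-2\mu^*v^*$. Differentiating $E(u^*/k,kv^*)$ at $k=1$ gives $\mu^*=|u^*|^2\ge c$.

Rotate $(u,v)$ so that $d=(u-u^*,v-v^*)$ satisfies $|d|^2\le Cg$. The multiplier at $(u,v)$ obeys $|\mu-\mu^*|\le C|d|$. For small $\delta_1$ it is bounded away from zero, so $|v|=1$.

The polynomial $\Lambda=E+\mu^*(|v|^2-1)$ has zero gradient at the optimum. Taylor expansion of $\Lambda$ and of its gradient yields

$$\begin{aligned}2g&=\operatorname{Re}\langle\nabla\Lambda(u,v),d\rangle+O(|d|^3)\\&=\operatorname{Re}\langle\nabla_uE,u-u^*\rangle+(\mu^*-\mu)|v-v^*|^2+O(|d|^3).\end{aligned}$$

The last two terms are $O(g^{3/2})$, so $g\le C|\nabla_uE|^2$ for small $\delta_1$. The Hessian of $E(\cdot,v)$ is bounded. Minimizing over $u$ therefore lowers $E$ by at least $c|\nabla_uE|^2$. ∎

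Run alternating minimization of $E$ with the schedule of Table I. Start from the unit vector $v$ supported on $\emptyset$, which is optimal for $\varrho=0$. All iterates have $|u|^2\le E\le1$. A change of stage thus alters $E-E^*$ by at most $C/L$.

Within a stage, the first iteration does not increase the gap. By Lemma 7, the second multiplies it by at most $1-c$. If $C/L\le c\delta_1$, the gap therefore never exceeds $\delta_1$. After $2L+k$ iterations,

$$E-E^*\le\delta_1(1-c)^k.\tag{17}$$

### 2) The finite network follows the limiting problem

Use the homogeneous tree polynomials. Replacing $\sqrt{N/K}$ by its limit in $T$ causes $o(1)$ errors. For finitely supported $u'$, let $[u']_i=\sum_\sigma u'_\sigma\mathbf e_\sigma(i)$. Define $[v']_j$ and $[Y]_{ij}$ likewise. By (9), w.h.p. $|[u']_i|=|u'|+o(1)$ for all $i$.

Say that a random array $\mathbf u$ *tracks* $u\in\mathcal U$ if $|\mathbf u|_\infty\le C$ w.h.p. and

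$$\|\mathbf u-[u']\|\le|u-u'|+o_P(1)$$

for every finitely supported $u'$. The same definition applies to $\mathcal V$.

Every $u$ is tracked by the arrays of its truncations, if their supports grow slowly enough. When $|u|=1$, these arrays can be normalized to unit vectors. Two arrays tracking the same element are at distance $o_P(1)$, and tracking respects linear combinations.

*Lemma 8:* Let $\mathbf u,\mathbf v$ track $u,v$. Let $\mathbf d,\mathbf d'$ track the gradients of $|S(u,v)|^2/2$ in $u$ and in $v$. Then each of the following has mean norm $o_P(1)$ over its free index:

$$|\mathbf u_i|-|u|,\qquad \mathbf a_i^H\mathbf u_i-u_\emptyset,\qquad \mathbf b_j^H\mathbf v_j-v_\emptyset,\qquad \frac1K\sum_j|s_{ij}|^2-|S(u,v)|^2,$$

$$\frac1K\sum_j\bar s_{ij}\mathbf G_{ij}\mathbf v_j-\mathbf d_i,\qquad \frac1K\sum_is_{ij}\mathbf G_{ij}^H\mathbf u_i-\mathbf d_j'.$$

*Proof:* The first three claims follow from (9). For the others, choose finitely supported $u',v'$ at distance less than $\kappa$ from $u,v$. Comparison with arbitrarily fine truncations of $u$ shows that $|\mathbf u_i-[u']_i|\le\kappa$ for all but $o(K)$ users, in probability. Thus $\mathbf u-[u']$ is the sum of a *small* array, with maximum norm at most $\kappa$, and a bounded *sparse* array, supported on $o(K)$ users. The same holds for $\mathbf v-[v']$.

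With $Y=S(u',v')$, we claim that

$$\|\mathbf S(\mathbf u,\mathbf v)-[Y]\|\le C\kappa+o_P(1).\tag{18}$$

Expand $\mathbf S(\mathbf u,\mathbf v)$ in the above parts. By (10), $\mathbf S([u'],[v'])$ is within $o_P(1)$ of $[Y]$. By Lemma 1, terms with a small factor contribute $O(\kappa)$, and the term with two sparse factors contributes $o_P(1)$. It remains to treat $[u']$ paired with a sparse array supported on a set $\mathcal J$, and the symmetric term.

The squared norm of this term is at most $CK^{-2}\sum_{j\in\mathcal J}\Lambda_j$, where $\Lambda_j$ is the squared operator norm of the matrix with columns $\mathbf G_{ij}^H[u']_i$. Delete from $[u']$ every monomial involving transmitter $j$, and call the result $\mathbf u^{(j)}$. On a path from the root, the first triangle involving transmitter $j$ is entered through a receive antenna. It has only $O(K)$ choices. The count in Lemma 4 therefore gives $\mathbf u_i^{(j)}\simeq[u']_i$. By hypercontractivity, $\sum_i|\mathbf u_i^{(j)}-[u']_i|^2$ has bounded moments of all orders. By (9), so does $|\mathbf u^{(j)}|_\infty$.

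The array $\mathbf u^{(j)}$ is independent of $(\mathbf G_{ij})_i$. Given this array, the matrix with columns $\mathbf G_{ij}^H\mathbf u_i^{(j)}$ is a Gaussian matrix with rescaled columns, and its squared operator norm is $O(K)$ in $L^2$. The difference between the two matrices has squared Frobenius norm at most

$$\max_i\|\mathbf G_{ij}\|_{\rm op}^2\sum_i|\mathbf u_i^{(j)}-[u']_i|^2,$$

which is also $O(K)$ in $L^2$. Hence $\mathbb E\Lambda_j^2=O(K^2)$. Cauchy–Schwarz gives $K^{-2}\sum_{j\in\mathcal J}\Lambda_j=o_P(1)$, which proves (18). The fourth claim follows from (18) and (9) as $\kappa\to0$.

For the fifth claim, test against an arbitrary array $\mathbf h$ with $|\mathbf h|_\infty\le1$. The expression $K^{-2}\sum\bar s_{ij}\mathbf h_i^H\mathbf G_{ij}\mathbf v_j$ is the normalized inner product of $\mathbf S(\mathbf u,\mathbf v)$ and $\mathbf S(\mathbf h,\mathbf v)$. By (18) and Lemma 1, we may replace the first factor by $[Y]$ and drop the small part of $\mathbf v$. The error is at most $C\kappa+o_P(1)$, uniformly in $\mathbf h$.

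The sparse part of $\mathbf v$ meets only $o(K)$ columns of $[Y]$. These have normalized norm $o_P(1)$, because the entries of $[Y]$ have bounded fourth moments. So we may replace $\mathbf v$ by $[v']$. By (11), the resulting array is within $o_P(1)$ of $[D]$, where

$$D_\sigma=\sum_{\ell,\tau}T_{\ell\sigma\tau}\bar Y_\ell v'_\tau.$$

This is the $u$-gradient of $|S|^2/2$ at $(u',v')$. Let $\kappa\to0$. The last claim is symmetric. ∎

*Proof of Theorem 3:* We show by induction that each iterate of Table I tracks the corresponding limiting iterate. This holds at initialization. The mean-square error of user $i$ is

$$E_i=|1-\sqrt\gamma\,\mathbf u_i^H\mathbf a_i\mathbf b_i^H\mathbf v_i|^2+|\mathbf u_i|^2+\frac\varrho K\sum_j|s_{ij}|^2.$$

*Receiver and weight updates.* Suppose that $\mathbf v$ tracks $v$. Let $u^+$ minimize $E(\cdot,v)$, and let $\tilde{\mathbf u}$ track $u^+$. By Lemma 8, the gradients $\nabla_{\mathbf u_i}E_i$ at $(\tilde{\mathbf u},\mathbf v)$ have mean norm $o_P(1)$. Each $E_i$ is 2-strongly convex in $\mathbf u_i$, and its minimizer satisfies $|\mathbf u_i^+|\le1$. Hence $\mathbf u^+$ tracks $u^+$. By Lemma 8 again, the weights $w_i=1/E_i\in[1,1+\gamma]$ converge, in mean over $i$, to $w=1/E(u^+,v)$.

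*Transmitter update.* Let $v^+$ be the limiting update. By Lemma 7, it has norm one and a multiplier $\mu>0$. Let the unit vectors $\tilde{\mathbf v}_j$ track $v^+$, and put $\mathbf h=\mathbf v^+-\tilde{\mathbf v}$, where $\mathbf v^+$ is the output of line 6.

The convex function $K^{-1}\sum_iw_iE_i$ is minimized over the feasible set at $\mathbf v^+$. Its derivative at $\tilde{\mathbf v}$ along $\mathbf h$ is therefore nonpositive. Lemma 8 gives $K^{-2}\sum(w_i-w)^2|s_{ij}|^2=o_P(1)$. By Cauchy–Schwarz and Lemma 1, replacing every $w_i$ by $w$ changes the derivative by $o_P(1)$. Lemma 8 now yields

$$0\ge-\frac{2w\mu}K\sum_j\operatorname{Re}\tilde{\mathbf v}_j^H\mathbf h_j+o_P(1)\ge w\mu\|\mathbf h\|^2+o_P(1).$$

The last step uses $|\mathbf v_j^+|\le1=|\tilde{\mathbf v}_j|$. So $\mathbf v^+$ tracks $v^+$, which completes the induction.

Once $\varrho=\rho$, the sum-rate of an iterate equals $\sum_i\log w_i$ at the next weight update. The stated bound thus follows from (17). WMMSE is a block coordinate descent whose sum-rate never decreases on a fixed channel [1]. Every limit point therefore satisfies the bound for each fixed $k$, w.h.p. Letting $k\to\infty$ after $K\to\infty$ and using Theorem 2 proves the last assertion. ∎

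## References

[1] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

[2] S. S. Christensen, R. Agarwal, E. de Carvalho, and J. M. Cioffi, "Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[4] M. Shao, W.-K. Ma, Y.-F. Liu, and M. Xu, "First-order methods for multiuser MISO sum-rate maximization: Part I," arXiv:2612.45883.

[5] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

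[6] R. Zakhour and S. V. Hanly, "Base station cooperation on the downlink: Large system analysis," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[7] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," arXiv:1104.0992.

[8] G. Bresler, D. Cartwright, and D. Tse, "Interference alignment for the MIMO interference channel," arXiv:1303.5678.

[9] D. A. Schmidt, W. Utschick, and M. L. Honig, "Large system performance of interference alignment in single-beam MIMO networks," in *Proc. IEEE GLOBECOM*, 2010.

[10] F. Negro, I. Ghauri, and D. T. M. Slock, "Deterministic annealing design and analysis of the noisy MIMO interference channel," in *Proc. Inf. Theory Appl. Workshop*, 2011.

[11] A. Montanari and E. Subag, "Solving systems of random equations via first and second-order optimization algorithms," arXiv:2306.13326.

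[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[13] "A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278.

[14] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, no. 2, 2015.

[15] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
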